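# A Lower Bound on the Convergence Rates of One-Step Inertial Splitting Schemes for Semialgebraic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On semialgebraic problems with Kurdyka–Łojasiewicz (KL) exponent $\theta<1/2$, proximal splitting with small inertia reduces the objective gap at the rate $O(k^{-1/(1-2\theta)})$. On smooth convex problems, larger inertia with restarts doubles this exponent. We show that on nonconvex nonsmooth problems one-step inertia cannot raise the worst-case exponent at all, provided the inertial parameters stay in a compact subset of $(-1,1]$ and the stepsizes in a compact subset of $(0,\infty)$. Given these two sets, $\theta$, and $\epsilon>0$, we construct one Lipschitz semialgebraic function on $\mathbb R^6$ with KL exponent $\theta$ and a unique critical point. From an open set of starting points, every such run has gap at least $c\,k^{-1/(1-2\theta)-\epsilon}$ at every iteration, even if its parameters are chosen with full knowledge of the function. On the same function, a tailored choice of two-step inertia converges linearly.

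## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\ \Phi(x)=f(x)+g(x),\tag{1}$$
where $f$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, and $\Phi$ is semialgebraic and bounded below. Neither term need be convex. Sparse regression with an $\ell_0$ or SCAD penalty is a typical instance.

Johnstone and Moulin [1] determined convergence rates for (1) for the family of inertial methods introduced in [2]. Suppose the inertial parameters satisfy a smallness condition, the iterates are bounded, and $\Phi$ has KL exponent $\theta<1/2$ at their limit $x^*$. They prove that
$$\Phi(x_k)-\Phi(x^*)=O\big(k^{-\frac1{1-2\theta}}\big),\qquad \|x_k-x^*\|=O\big(k^{-\frac{\theta}{1-2\theta}}\big).\tag{2}$$
These are also the rates without inertia [3, 4], and they recur in later analyses such as [5].

One might blame the smallness condition. For smooth convex functions, restarting Nesterov's method gives $O(k^{-2/(1-2\theta)})$ [6, 7], using inertial parameters close to $1$. In particular $|x|^{1/\theta}$, the usual example of sharpness for (2), is no obstacle to acceleration.

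The closest lower bounds are the oracle bounds of Yue, Fang and Lin [8] for $\theta=1/2$, and of Masiha, Kiyavash and Thiran [9] for $\theta<1/2$. They cover all deterministic first-order methods on smooth functions. However, the hard function and its dimension change with the number of iterations, so they leave room for a better asymptotic rate on each fixed semialgebraic problem. For the heavy-ball method on convex functions, non-acceleration is known for constant parameters [10] and for schedules fixed in advance [11]. These results do not cover parameters that adapt to the objective.

**Contributions:** We show that both exponents in (2) are optimal for one-step inertial splitting, whatever rule selects the parameters within prescribed compact ranges. Fix $\theta\in(0,1/2)$, $\epsilon>0$, a range $[-\bar a,1]$ with $\bar a<1$ for the inertia, and a range $[\underline\gamma,\overline\gamma]\subset(0,\infty)$ for the stepsize. We construct an instance of (1) on $\mathbb R^6$ whose only critical point is its minimizer $0$, with $\Phi(0)=0$ and KL exponent $\theta$ (Theorem 9). Every run started in a certain open set satisfies
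$$\Phi(x_k)\ge c_0k^{-\frac1{1-2\theta}-\epsilon},\qquad \|x_k\|\ge c_0k^{-\frac\theta{1-2\theta}-\epsilon}\qquad(k\ge1),$$
where $c_0>0$ does not depend on the parameter sequence (Theorem 8). Nothing is hidden from the algorithm: the obstruction lies in its dynamics. We also show that two inertial terms can give linear convergence on the same instance (Theorem 10).

The instance has $f=0$, and its $g$ is nonsmooth and nonconvex. One ingredient is motion around a regular polygon sustained by momentum, an idea used to produce cycles in [10]. Here such a motion is triggered whenever the iterates approach the minimizer too quickly, and it then acts as a brake.

**Notation:** We write $d(x,C)$ for the distance from $x$ to $C$. Points of $\mathbb R^6$ are written $x=(z,u)$ or $y=(y^z,y^u)$, with both blocks in $\mathbb R^3$.

## 2. Mathematical Background

We use the limiting subdifferential $\partial\Phi$ and the possibly set-valued map
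$$\operatorname{prox}_{\gamma g}(y)=\arg\min_x\ \gamma g(x)+\tfrac12\|x-y\|^2 .$$
See [12] for both. A point $x$ is critical if $0\in\partial\Phi(x)$.

**Definition.** The function $\Phi$ has *KL exponent* $\theta$ at $x^*$ if there is $c>0$ such that
$$d(0,\partial\Phi(x))\ge c\,(\Phi(x)-\Phi(x^*))^{1-\theta}$$
whenever $x$ is close to $x^*$ and $\Phi(x)-\Phi(x^*)$ is positive and small.

This is the convention of [1]. Many authors call $1-\theta$ the exponent.

The *slope* of $\Phi$ at $x$ is $\limsup_{x'\to x}\max\{\Phi(x)-\Phi(x'),0\}/\|x-x'\|$. Every Fréchet subgradient has norm at least the slope. Hence, for continuous $\Phi$, a continuous lower bound on the slope is also a lower bound on $d(0,\partial\Phi)$.

## 3. A Family of Inertial Algorithms

The multi-step inertial forward-backward method (MiFB) of [2] has a memory length $s\ge1$. It starts from $x_{-s}=\dots=x_{-1}=x_0$ and iterates
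$$\begin{aligned}
y_{a,k}&=x_k+\sum_{i=0}^{s-1}a_{k,i}(x_{k-i}-x_{k-i-1}),\\
y_{b,k}&=x_k+\sum_{i=0}^{s-1}b_{k,i}(x_{k-i}-x_{k-i-1}),\\
x_{k+1}&\in\operatorname{prox}_{\gamma_kg}\big(y_{a,k}-\gamma_k\nabla f(y_{b,k})\big).
\end{aligned}$$
As in [1], the inertial parameters lie in $(-1,1]$, and $0<\underline\gamma\le\gamma_k\le\overline\gamma<1/L$.

Our instance has $f=0$. The $b_{k,i}$ therefore play no role, and any range of stepsizes is admissible. For $s=1$, with $a_k=a_{k,0}$, the method reads
$$x_{k+1}\in\operatorname{prox}_{\gamma_kg}\big(x_k+a_k(x_k-x_{k-1})\big).\tag{3}$$
From now on we fix $\theta\in(0,1/2)$, $\epsilon>0$, $\bar a\in(0,1)$ and $0<\underline\gamma\le\overline\gamma$.

**Assumption 1.** For all $k$, $a_k\in[-\bar a,1]$ and $\gamma_k\in[\underline\gamma,\overline\gamma]$.

The parameters and the choice of proximal point are otherwise arbitrary. This covers the proximal heavy-ball method and iPiano [13], FISTA [14], and every rule for resetting their momentum, as long as the stepsizes stay in the given range.

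## 4. The Objective Function

Choose rationals $p\in(2,1/\theta]$ and $q\in(p/2,p-1)$, close enough to $1/\theta$ and $p-1$ that
$$\frac p{q-1}\le\frac1{1-2\theta}+\epsilon,\qquad \frac1{q-1}\le\frac\theta{1-2\theta}+\epsilon.\tag{4}$$
Put $\eta=p-1-q$, so that $0<\eta<q-1$. Choose $\omega\in(1,3/2)$ with $\bar a\omega<1$, and set
$$\kappa=10^{-8},\quad F=(\sqrt2-1)\kappa,\quad \delta=\min\Big\{\frac{\kappa(\omega-1)}{100},\frac{1-\bar a\omega}4\Big\},\quad \mu=\frac{\delta}{2\overline\gamma},\quad \Lambda=\frac8{\underline\gamma}.$$

The last constant, $T>0$, is taken sufficiently small. Constants in $O(\cdot)$ do not depend on $T$, the run, or $k$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $T\to0$, uniformly in the run and in $k$.

For $t\in[0,T]$ define
$$X(t)=(t,t^2,t^3),\qquad m(t)=(-3t^2-6t^{q+1},\,3t+3t^q,\,-1),$$
$$w(t)=t^{4q},\qquad R(t)=1+\frac{\omega}{2F}t^{2q}.$$
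Extend $X$ to $\mathbb R$ by the same formula. The vector $m(t)$ is chosen so that
$$\langle m(t),X(t+\zeta t^q)-X(t)\rangle=t^{3q}(3\zeta^2-\zeta^3)\qquad(\zeta\in\mathbb R).\tag{5}$$

Next take the eight unit vectors
$$e_j=\big(\sqrt{1-\kappa},\ \sqrt\kappa\cos\tfrac{j\pi}4,\ \sqrt\kappa\sin\tfrac{j\pi}4\big),\qquad j\in\mathbb Z\ (\mathrm{mod}\ 8).$$
They satisfy $\langle e_i,e_j\rangle=1-\kappa+\kappa\cos\frac{(i-j)\pi}4>0$ and $\|e_i-e_j\|\le2\sqrt\kappa$. Let
$$K(t)=\{(3j-1)w(t)e_j:1\le j\le9\}\ \cup\ \{\alpha e_j:29w(t)\le\alpha\le R(t),\ j\in\mathbb Z\},$$
$$D=\{(X(t),0):t\in[0,T]\}\ \cup\ \{(X(t)+w(t)m(t),u):t\in[0,T],\ u\in K(t)\}.$$

The set $D$ is compact, semialgebraic, and contained in the ball of radius $2$. The first coordinates of $X$ and of $X+wm$ are strictly increasing. So each $x\in D$ determines its parameter $t=t(x)$, which is continuous on $D$. Define
$$h(x)=t^p+(\mu-t^p)\|u\|^2\quad(x\in D),\qquad \Phi(x)=g(x)=\min_{x'\in D}\big\{h(x')+\Lambda\|x-x'\|\big\}.\tag{6}$$
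This is the standard Lipschitz envelope of $h$. It is $\Lambda$-Lipschitz, coercive and semialgebraic. It vanishes at $0$ and is positive elsewhere.

The set $U$ of starting points is the union, over $t\in(0,T]$, of the open balls with centre $(X(t),0)$ and radius $w(t)/10$. Its closure contains the minimizer. For $x_0\in U$, we let $t_{-2}=t_{-1}=t_0$ be the parameter of a ball containing $x_0$.

The idea is as follows. The term $t^p$ drives the iterates along the curve $X$ with a force of order $t^{p-1}$. Extrapolation leaves this curve, and by (5) the direction in which it leaves reveals whether the speed exceeds $t^q$. If it does, the proximal step sends $u$ from $0$ into $K(t)$. With inertia near $1$, $u$ then spirals outward over the eight rays until $\|u\|=R(t)$. There the driving force vanishes, and the constraint slows the motion in $t$. Lowering the inertia can stop the spiral, but it also costs speed.

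Every point of $D$ lies on a $C^1$ curve $t\mapsto(z(t),\alpha(t)e)$ in $D$, which we call a *strand*. Here $e$ is one of the $e_j$, and $\alpha(t)$ is $0$, or $(3j-1)w(t)$, or a fixed convex combination of $29w(t)$ and $R(t)$. On every strand,
$$z'(t)=(1,0,0)+o(1),\qquad 0\le\alpha'(t)=O(t^{2q-1}).$$

**Lemma 1.** Let $\|y\|\le6$, $\gamma\in[\underline\gamma,\overline\gamma]$ and $x=(z,u)\in\operatorname{prox}_{\gamma g}(y)$.

(i) We have $x\in D$ and $g(x)=h(x)$, and $x$ minimizes $\gamma h+\frac12\|\cdot-y\|^2$ over $D$.

(ii) Put $t=t(x)$ and $\lambda=(1+2\gamma(\mu-t^p))^{-1}$. Then $1-\delta\le\lambda\le\lambda_1:=(1+\underline\gamma\mu)^{-1}<1$. If $u\neq0$, then $u$ is a point of $K(t)$ nearest to $\lambda y^u$.

(iii) Suppose $y^z=X(\tau)+E$ with $0<\tau\le2T$ and $\|E\|=O(\tau^2)$. Using a strand through $x$, let
$$P=\gamma pt^{p-1}(1-\alpha(t)^2)+\alpha'(t)\big(\alpha(t)/\lambda-\langle e,y^u\rangle\big).$$
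Then $P=O(t^{p-1})$ and $t=(1+o(1))\min\{\tau,T\}$. If $t<T$, then
$$\tau-t=(1+o(1))P+O(\|E\|+w(t)).\tag{7}$$
If $t=T$, then (7) holds with "$\ge$" in place of "$=$".

*Proof.* For $x'\in D$ we have $\|y-x'\|\le8\le\gamma\Lambda$. So $\gamma\Lambda\|x-x'\|+\frac12\|x-y\|^2$ is minimized only at $x=x'$. Minimizing jointly in $(x,x')$ gives (i).

For fixed $t$, the terms that depend on $u$ sum to a constant plus
$$J(u)=\frac{\|u\|^2}{2\lambda}-\langle u,y^u\rangle=\frac{\|u-\lambda y^u\|^2-\|\lambda y^u\|^2}{2\lambda}.$$
Since $0\le t^p\le\mu/2$, this gives (ii).

For (iii), the bound on $P$ follows from $2q>p$. The derivative of the minimized function along the strand is
$$\langle z'(t),z(t)-y^z\rangle+P=(1+o(1))(t-\tau)+P+O(\|E\|+w(t)).$$
At $t=0$ this is negative, so $t>0$. The derivative vanishes if $t<T$ and is nonpositive if $t=T$, which gives (7). The estimate of $t$ follows because $P$, $E$ and $w(t)$ are all $o(t+\tau)$. ∎

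## 5. Convergence Rate Analysis

Consider a run of (3) from $x_0\in U$ under Assumption 1. By Lemma 1(i) and induction, $x_k=(z_k,u_k)\in D$ for all $k\ge1$. Write
$$t_k=t(x_k),\quad w_k=w(t_k),\quad R_k=R(t_k),\quad \alpha_k=\|u_k\|,\quad \rho_k=\frac{\alpha_k}{\alpha_{k-1}},\quad v_k=\frac{t_{k-1}-t_k}{t_k^q}.$$
Thus $v_k$ is the normalized speed towards the minimizer, and $v_0=0$. Our aim is to prove that it stays bounded.

*Step $k$* is the passage from $x_k$ to $x_{k+1}$. When discussing it, we write $a=a_k$, $t=t_{k+1}$, $w=w_{k+1}$, $y$ for the extrapolated point, and
$$A=\max_j\langle e_j,y^u\rangle.$$
The quantities $\lambda$, $P$ and $J$ are those of Lemma 1.

**Lemma 2.** Suppose $t_{k-1},t_k>0$ and $|v_k|\le2$. Then $t=(1+o(1))t_k>0$ and
$$av_k-O(t^\eta)\le v_{k+1}\le\max\{0,\ av_k+O(t^\eta)\}.\tag{8}$$
If $t<T$, then
$$v_{k+1}=av_k+qt^{q-1}\big(av_kv_{k+1}+o(1)\big)+(1+o(1))t^{-q}P.\tag{9}$$

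*Proof.* Put $\tau=t_k-av_kt_k^q=(1+o(1))t_k$. Taylor's formula gives $y^z=X(\tau)+O(t_k^{2q})$. By Lemma 1(iii), $t=(1+o(1))t_k$ and
$$t_k-t=av_kt_k^q+(1+o(1))P+O(t^{2q}),$$
with "$\ge$" if $t=T$. In that case also $v_{k+1}\le0$. In either case $v_{k+1}=O(1)$, so
$$(t_k/t)^q=(1+v_{k+1}t^{q-1})^q=1+qt^{q-1}(v_{k+1}+o(1)).$$
Divide the previous relation by $t^q$. This gives (9), and (8) follows from $t^{-q}P=O(t^\eta)$ and $\eta<q-1$. ∎

We will show that the speed cannot pass through either of the intervals
$$I_+=[1-2\delta,\,1+2\delta],\qquad I_-=[-\omega-\delta,\,-\omega].$$
The second interval is needed because negative inertia converts outward speed into inward speed.

Call step $k$ *steady* if $t_{k+1}<T$ and $v_k,v_{k+1}$ lie both in $I_+$ or both in $I_-$. By (9), a steady step satisfies
$$v_{k+1}=av_k+O(t^\eta),\qquad a\ge1-5\delta,\qquad |v_{k+1}|\le|v_k|+O(t^\eta).\tag{10}$$
Since $v_1=o(1)$, a steady step has $k\ge2$, so $x_{k-1},x_k\in D$. A steady step is *low* if $v_k,v_{k+1}\le1-\delta$, and *high* if $v_k,v_{k+1}\ge1+\delta$.

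Call step $k$ *free* if
$$u_{k+1}=\min\{R_{k+1},\lambda A\}\,e_j\neq0\quad\text{for some } j\text{ attaining }A.$$
If $u_{k+1}\ne0$ and $\lambda A\ge29w$, then the step is free. Indeed, the displayed points are the minimizers of $J$ over the larger set $\{\alpha e_j:0\le\alpha\le R_{k+1}\}$, and they belong to $K(t)$.

### 5.1 Detecting the speed

**Lemma 3.**

(i) If step $k$ is low and $u_{k+1}\ne0$, then the step is free. If it is low and $u_k=0$, then $u_{k+1}=0$.

(ii) If step $k$ is high and $A\ge0$, then $u_{k+1}\neq0$.

*Proof.* Let $S=\langle m(t),y^z-X(t)\rangle$. For $u\in K(t)$, the proximal cost of $(X(t)+wm(t),u)$ minus that of $(X(t),0)$ is
$$-wS+\tfrac12w^2\|m(t)\|^2+J(u).\tag{11}$$

Write $v=v_k$, $v'=v_{k+1}$ and $Q(\zeta)=3\zeta^2-\zeta^3$. We have $t_k-t=v't^q$ and $t_{k-1}-t=(v+v'+o(1))t^q$. By (5) and $v'=av+o(1)$,
$$t^{-3q}S=(1+a)Q(v')-aQ(v+v')+o(1)=v'(v+v')(v+2v'-3)+o(1).$$
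Hence $S\le-\delta t^{3q}$ on a low step and $S\ge\delta t^{3q}$ on a high step.

Suppose the step is low and $u_{k+1}\neq0$. Then (11) is nonpositive at $u_{k+1}$, so $J(u_{k+1})\le-\delta t^{7q}$. On $K(t)$ we have $J\ge-\frac\lambda2\max\{A,0\}^2$. As $w^2=t^{8q}$, it follows that $\lambda A\ge29w$, and the step is free. If $u_k=0$, then $y^u=-au_{k-1}$ and $A\le0$, so this case cannot occur. This proves (i).

For (ii), take $u=29we_j$ with $j$ attaining $A$. Then (11) is at most $-\delta t^{7q}+O(t^{8q})<0$, so $(X(t),0)$ is not optimal. ∎

### 5.2 The spiral and the brake

We say that the run *turns* at $k$ if $u_{k-1}$ and $u_k$ are nonzero and lie on different rays. Put
$$\chi_1=\langle e_0,e_1\rangle=1-\kappa+\kappa/\sqrt2,\qquad \chi_2=\langle e_0,e_2\rangle=1-\kappa.$$
Note that $2\chi_1-\chi_2-1=F$.

**Lemma 4.** Let step $k$ be steady, and suppose the run turns at $k$.

(i) If $\rho_k\ge1-\kappa/10$, then $\lambda A\ge(1+\kappa/10)\alpha_k$. If the step is also free, then
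$$\alpha_{k+1}\ge\min\{R_{k+1},(1+\kappa/10)\alpha_k\},\qquad \rho_{k+1}\ge1-\kappa/10,$$
and $\alpha_k=R_k$ implies $\alpha_{k+1}=R_{k+1}$.

(ii) Suppose $u_{k-1},u_k$ lie on the rays of $e_{j-\sigma},e_j$, where $\sigma=\pm1$, and $0.9\le\rho_k\le1.15$. Then $A$ is attained only at $e_{j+\sigma}$, and $A\le1.14\,\alpha_k$.

*Proof.* (i) Testing $y^u$ against the direction of $u_k$ gives
$$A\ge\alpha_k\big(1+a(1-\chi_1/\rho_k)\big)\ge\alpha_k(1+0.19\,a\kappa),$$
because $\chi_1\le1-0.29\kappa$. Now use $\lambda\ge1-\delta$, $a\ge1-5\delta$ and $\delta\le\kappa/200$. The remaining claims follow from $R_{k+1}/R_k=1+o(1)$.

(ii) All the $e_i$ have the same first coordinate. So maximizing $\langle e_{j+l\sigma},y^u\rangle$ over $l$ amounts to maximizing
$$\cos\frac{l\pi}4-r\cos\frac{(l+1)\pi}4,\qquad r=\frac a{(1+a)\rho_k}\in[0.43,0.56].$$
The value at $l=1$ is $1/\sqrt2>0.707$. The value at $l=0$ is $1-r/\sqrt2<0.697$, and the other six values are below $0.4$. Finally,
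$$A=(1+a)\chi_1\alpha_k-a\chi_2\alpha_{k-1}\le\big(2-\chi_2/1.15\big)\alpha_k\le1.14\,\alpha_k.\qquad∎$$

Call a steady step *braking* if, for some $j$ and $\sigma=\pm1$,
$$(u_{k-1},u_k,u_{k+1})=(R_{k-1}e_{j-\sigma},\ R_ke_j,\ R_{k+1}e_{j+\sigma}).$$

**Lemma 5.**

(i) A braking step satisfies $|v_{k+1}|\le|v_k|$. So does a steady step in $I_-$ with $u_{k+1}=0$.

(ii) Fix $c\in(0,1)$. Consider a block of consecutive steady steps along which $u\neq0$. Suppose that $\alpha_{k+1}\ge(1+c)\alpha_k$ throughout, or that $\alpha_{k+1}\le(1-c)\alpha_k$ throughout. Then $|v|$ increases by at most $o(1)$ over the block.

*Proof.* (i) For a braking step use the strand $\alpha(t)=R(t)$. Then $\alpha'=q\omega t^{2q-1}/F$ and $1-\alpha^2=O(t^{2q})$. Moreover,
$$\langle e_{j+\sigma},y^u\rangle-\alpha/\lambda=(1+a)\chi_1-a\chi_2-1/\lambda+o(1),$$
which is within $2\delta$ of $F$. Since $2\delta\omega/F\le0.08(\omega-1)$, equation (9) becomes
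$$v_{k+1}=av_k+qt^{q-1}\big(av_kv_{k+1}-\omega+\xi\big),\qquad|\xi|\le(\omega-1)/10 .$$
In $I_+$ we have $av_kv_{k+1}\le1+5\delta$, so the bracket is negative. In $I_-$ we have $av_kv_{k+1}\ge(1-5\delta)\omega^2$, so it is positive. In both cases $|v_{k+1}|\le a|v_k|\le|v_k|$.

If the step is in $I_-$ and $u_{k+1}=0$, then $P=\gamma_kpt^{p-1}>0$. Hence (9) gives $v_{k+1}\ge av_k\ge v_k$.

(ii) Let $\bar t$ be the parameter at the start of the block. Each step changes $t_k$ by $O(t_k^q)$, and $q>1$. So for any fixed $C$ and small $T$, we have $t_k\in[\bar t/2,2\bar t]$ during the first $C\log(1/\bar t)$ steps. During these steps $(\bar t/2)^{4q}\le\alpha_k\le2$. If $C$ is large enough, the block must therefore end earlier. By (10), the total increase is $O(\bar t^{\,\eta}\log(1/\bar t))=o(1)$. ∎

The next lemma assumes nothing about the initial state. This is what frees the argument from the earlier history of the run.

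**Lemma 6.** Over any block of consecutive low steps with $u_{k+1}\neq0$ at each step, $|v|$ increases by at most $o(1)$.

*Proof.* By Lemma 3, all the steps are free. By (10), we may discard a bounded number of steps. In particular we may assume that $u_{k-1},u_k\ne0$ throughout.

Suppose the run does not turn at $k$. Then $y^u$ is a multiple of $u_k$, and the multiple is positive because $A>0$. So $u_{k+1}$ lies on the same ray. The block thus consists of a turning part followed by a straight part, either of which may be empty.

In the straight part, $\rho_{k+1}\le\lambda_1\big(1+a(1-1/\rho_k)\big)$. This is at most $\lambda_1$ if $\rho_k\le1$, and at most $\lambda_1\min\{2,\rho_k\}$ if $\rho_k>1$. So after $O(1)$ steps we have $\rho_k\le\lambda_1$ for good, and Lemma 5(ii) applies.

In the turning part, Lemma 5(ii) covers the initial stretch on which $\rho_k<1-\kappa/10$. After that stretch, Lemma 4(i) shows that $\alpha_k$ grows by a factor of at least $1+\kappa/10$ per step until it reaches $R_k$, where it stays. Lemma 5(ii) covers this growth too.

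It remains to treat the turning steps with $\alpha_{k-1}=R_{k-1}$ and $\alpha_k=R_k$. Project onto the last two coordinates of $u$. The projection of $y^u$ is a positive multiple of $n_k-rn_{k-1}$, where $n_i$ is the unit vector along the projection of $u_i$ and $r\le0.51$. It makes an angle of at most $\arcsin0.51<31^\circ$ with $n_k$. So $u_{k+1}$ lies on the ray of $u_k$ or on an adjacent ray. If the turning part continues, the ray is adjacent. By Lemma 4, all remaining steps of the turning part are then braking, and Lemma 5(i) applies. ∎

Once $u$ has visited $0$, its motion during steady steps is rigid. We say that at time $k$ the run is in

- *phase $0$* if $u_k=0$;
- *phase $j$*, for $1\le j\le9$, if $u_k=(3j-1)w_ke_j$ and $u_{k-1}=\max\{3j-4,0\}\,w_{k-1}e_{j-1}$;
- *phase $10$* if $u_{k-1},u_k$ lie on the rays of $e_{i-1},e_i$ for some $i$, with $\alpha_k\ge29w_k$ and $1-\kappa/10\le\rho_k\le1.15$.

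**Lemma 7.** A steady step from phase $j$ leads to phase $0$ or to phase $\min\{j+1,10\}$. If $j\ge1$, then $A>0$. A steady step from phase $10$ to phase $10$ is free.

*Proof.* Assume $u_{k+1}\neq0$ when identifying the next phase. We use Lemma 1(ii).

In phase $0$, $y^u=-au_{k-1}$ with $a>0$. Every $u\in K(t)$ other than $2we_1$ has $\|u\|\ge5w$. Hence $\langle u,u_{k-1}\rangle\ge\langle2we_1,u_{k-1}\rangle$ and $J(u)>J(2we_1)$. This gives phase $1$.

In phases $1$ to $9$, replacing all directions by $e_{j+1}$ changes $y^u/w$ by at most $150\sqrt\kappa+o(1)<0.02$. Consequently $\lambda y^u/w$ is within $0.1$ of $4e_2$ if $j=1$, and within $0.1$ of $(3j+2)e_{j+1}$ if $2\le j\le9$. In particular $A>0$.

The norms occurring in $K(t)/w$ are $2,5,\dots,26$, each at a single point, and then the values from $29$ upward. For $j=1$, the nearest point has norm in $[2.8,5.2]$, so it is $5e_2$. For $2\le j\le9$, its norm is within $0.2$ of $3j+2$, which identifies it when $j\le8$.

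For $j=9$ we get $\alpha_{k+1}\in[29w,29.2w]$. All eight directions are available at this norm, so the direction of $u_{k+1}$ attains $A$. Since $\rho_k=26/23+o(1)<1.15$, Lemma 4(ii) shows that it is $e_{10}$. Also $1<\rho_{k+1}<1.15$, so the run enters phase $10$.

In phase $10$, Lemma 4(i) gives $\lambda A\ge(1+\kappa/10)29w_k\ge29w$. The step is therefore free, and the two parts of Lemma 4 show that phase $10$ persists. ∎

### 5.3 Rates of the function values and the iterates

We can now prove the lower bound.

**Theorem 8.** Let $\Phi$ be given by (6). For each $x_0\in U$ there is $c_0>0$ such that every run of (3) from $x_0$ that satisfies Assumption 1 obeys, for all $k\ge1$,

(a) $\Phi(x_k)-\min\Phi\ge c_0\,k^{-\frac1{1-2\theta}-\epsilon}$;

(b) $\|x_k\|\ge c_0\,k^{-\frac\theta{1-2\theta}-\epsilon}$.

*Proof.* We claim that
$$-\omega-\delta\le v_k\le1+2\delta\qquad\text{for all }k.\tag{12}$$
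Suppose not, and let $N$ be the first index at which (12) fails. Lemma 2 applies to every step $k<N$.

For these steps, we first show that
$$v_{k+1}\ge1-2\delta\ \Longrightarrow\ v_k\ge v_{k+1}-o(1),\qquad v_{k+1}\le-\omega\ \Longrightarrow\ v_k\le v_{k+1}+o(1).\tag{13}$$
Under either hypothesis, (8) shows that $av_k$ has the sign of $v_{k+1}$ and that $|av_k|\ge|v_{k+1}|-o(1)>1-3\delta$. If $a$ were negative, we would have $|av_k|\le\bar a(\omega+\delta)\le1-3\delta$. So $0<a\le1$, and (13) follows.

**Case 1: $v_N<-\omega-\delta$.** By (13), $v_{N-1}\in I_-$. Let $k_0,\dots,N-1$ be the maximal string of consecutive indices ending at $N-1$ with $v_k\in I_-$. By (13), $|v|$ increases by $\delta-o(1)$ along it.

For $k_0\le k\le N-2$ we have $v_{k+2}<0$, so $t_{k+1}<t_{k+2}\le T$. These steps are therefore steady, and they are low. Until a step produces $u=0$, the increase of $|v|$ is $o(1)$ by Lemma 6. That step contributes $o(1)$ by (10). Afterwards $u$ stays at $0$ by Lemma 3(i), and $|v|$ does not increase by Lemma 5(i). This is a contradiction.

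**Case 2: $v_N>1+2\delta$.** Let $k_0,\dots,N-1$ be the maximal string ending at $N-1$ with $v_k\in I_+$. Along it $t_k$ decreases, so all its steps are steady. By (13),
$$v_{k_0}\le1-2\delta+o(1),\qquad v_{N-1}\ge1+2\delta-o(1).$$

Consider the initial part of the string, before $v$ first exceeds $1-\delta$. Its steps are low, and by (10) they increase $v$ by $\delta-o(1)$. By Lemma 6, one of them produces $u=0$. By Lemma 7, the run is in one of the phases $0,\dots,10$ from then until time $N-1$.

Now consider the final part of the string, after the last index with $v<1+\delta$. Its steps are high, and they too increase $v$ by $\delta-o(1)$. If two consecutive values of $u$ are zero, then $A=0$ at the next step. So by Lemma 3(ii) the run leaves phase $0$ within two steps. By Lemmas 3(ii) and 7 it does not return, and it is in phase $10$ after at most eleven steps.

From then on the steps are free. By Lemma 4, $\alpha_k$ grows geometrically until it reaches $R_k$, and after one more step all steps are braking. By (10) and Lemma 5, the total increase of $v$ in the final part is $o(1)$. This contradiction proves (12).

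By convexity of $t\mapsto t^{1-q}$ and (12),
$$t_k^{1-q}-t_{k-1}^{1-q}\le(q-1)v_k\le2(q-1).$$
Hence
$$t_k\ge\big(t_0^{1-q}+2(q-1)k\big)^{-1/(q-1)}.$$
For $k\ge1$ we have $\Phi(x_k)=h(x_k)\ge t_k^p$ and $\|x_k\|\ge t_k/2$. Both statements now follow from (4). ∎

## 6. KL Exponent of the Objective Function

To compare Theorem 8 with (2), we must check that the construction has not spoiled the KL exponent or created other critical points.

**Theorem 9.** There is $c>0$ such that
$$d(0,\partial\Phi(x))\ge c\min\{1,\Phi(x)\}^{1-\theta}\qquad\text{for all }x\in\mathbb R^6.$$
In particular, $0$ is the only critical point of $\Phi$, and $\Phi$ has KL exponent $\theta$ there.

*Proof.* By Section 2, it suffices to bound the slope at each $x\ne0$. If the minimum in (6) is attained at some $x'\ne x$, then moving towards $x'$ shows that the slope is at least $\Lambda$.

Otherwise $x\in D$ and $\Phi(x)=h(x)$. Since $\Phi\le h$ on $D$, it is enough to decrease $h$ within $D$. Put $t=t(x)$ and $\alpha=\|u\|$.

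If $\alpha^2\ge t^p$, then $\alpha>29w(t)$, so $u$ can move inward along its ray. This decreases $h$ at the rate $2(\mu-t^p)\alpha\ge\mu\alpha$. As $h\le(1+\mu)\alpha^2$, the slope is at least a constant times $h^{1/2}$.

If $\alpha^2<t^p$, decrease $t$ along a strand through $x$. The strand has speed at most $2$. Since $\alpha'\ge0$, along it
$$\frac{dh}{dt}\ge pt^{p-1}(1-\alpha^2)\ge t^{p-1}.$$
As $h\le(1+\mu)t^p$, the slope is at least a constant times $h^{1-1/p}$.

The claim follows from $\frac12\le1-\frac1p\le1-\theta$. ∎

Thus (2) holds on this instance, for example with $a_k=0$. By Theorem 8, no parameter rule satisfying Assumption 1 improves either exponent by more than $\epsilon$.

## 7. Convergence Rate with Two Inertial Terms

The lower bound does not extend to $s=2$ on this instance. Spreading the inertia over two steps keeps the spiral from starting, and it also allows the total inertia to exceed $1$.

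**Theorem 10.** Let $\Phi$ be given by (6), let $x_0\in U$, and let $\gamma_k\in[\underline\gamma,\overline\gamma]$ be arbitrary. Fix $\nu>0$ with $(1+2\nu)^{12q}\le1.03$, and take $T$ small also in terms of $\nu$. Run MiFB with $s=2$ and
$$a_{k,0}=a_{k,1}=a_k:=\min\Big\{\frac35,\ \frac{\nu t_k}{t_{k-2}-t_k}\Big\},$$
where $a_0=3/5$. Then $a_k\in[1/5,3/5]$ for all $k$, and both $x_k$ and $\Phi(x_k)$ converge to $0$ linearly.

*Proof.* The extrapolated point is $y=x_k+a_k(x_k-x_{k-2})$. We show by induction that, for $i\ge1$,
$$t_i<t_{i-1}\le(1+2\nu)t_i,\qquad u_i\in\{0,\,2w_ie_1\}.$$
Assume this up to $i=k$, and put $W=t_{k-2}-t_k$. Then $0\le W\le5\nu t_k$, so $a_k\ge1/5$. Also
$$y^z=X(\tau)+O(W^2+w_{k-2}),\qquad \tau=t_k-a_kW\in[(1-\nu)t_k,\,t_k].$$
By Lemma 1(iii), $t_k\le(1+2\nu)t_{k+1}$. Recalling that $\|u_0\|<w_0/10$, we get
$$\|y^u\|\le3.26\,w_{k-2}\le3.4\,w,\qquad\text{where } w=w_{k+1}.$$

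Let $u\in K(t_{k+1})$ have norm $\alpha\ge5w$. Then $\|u-2we_1\|\le1.001(\alpha-2w)$, so
$$\|u-\lambda y^u\|^2-\|2we_1-\lambda y^u\|^2\ge(\alpha-2w)\big(\alpha+2w-2.002\,\|y^u\|\big)>0.$$
Hence $u_{k+1}\in\{0,2we_1\}$, and $P=(1+o(1))\gamma_kpt_{k+1}^{p-1}$. Now (7) gives
$$t_k-t_{k+1}\ge0.9\big(a_kW+\gamma_kpt_{k+1}^{p-1}\big)>0,$$
which completes the induction.

Put $\zeta_k=(t_{k-1}-t_k)/t_k$, which is positive for $k\ge1$. Since $W\ge(\zeta_k+\zeta_{k-1})t_k$, the last inequality yields
$$\zeta_{k+1}\ge\min\big\{0.54(\zeta_k+\zeta_{k-1}),\ 0.9\nu\big\}.$$
So $\min\{\zeta_k,\zeta_{k-1},0.9\nu\}$ grows by a factor of $1.08$ every two steps until it equals $0.9\nu$, where it stays. Thus $t_k\to0$ linearly. Finally, $\|x_k\|=O(t_k)$ and $\Phi(x_k)=O(t_k^p)$. ∎

This rule is tailored to the instance. It separates one-step from two-step inertia there, but it gives no worst-case guarantee for $s=2$. We also do not know whether Theorem 8 can hold with $\epsilon=0$, with $a_k$ allowed to approach $-1$, or with a convex $g$ and a nonconvex $f$.
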